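\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\calc}{{\cal C}}
\newcommand{\calp}{{\cal P}}
\newcommand{\calx}{{\cal X}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Loss of Capacity in Networks of Processor-Sharing Queues Weighted by Remaining Amounts of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when loads below one imply stability for open networks with Poisson arrivals whose servers are shared in proportion to a continuous function $w$ of the remaining service amounts. Suppose that $\int_0^1dx/w(x)=\infty$, as for differentiable weights with $w(0)=0$. For Jackson networks without self-loops and with nonatomic service laws, the implication holds exactly when the routing graph has no directed cycle. For a ring with Bernoulli feedback we find the stability region up to its boundary. If instead the integral is finite and $w(v)>w(0)$, then a ring of $K\ge2$ stations, with all service amounts equal to $v$ and a suitable fixed number of laps, can be transient at loads arbitrarily close to $1/K$. For every nonconstant $w$, suitable multiclass networks are transient at total loads arbitrarily close to one. The last two thresholds are sharp.
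\end{abstract}

\section{Stochastic Networks and Stability}
\label{sec:model}

Consider $K\ge2$ stations of unit capacity, labelled $0,\dots,K-1$. A station holding jobs with remaining service amounts $R_1,\dots,R_N$ serves the $n$-th of them at rate $w(R_n)/\sum_kw(R_k)$. The weight $w$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Lu \cite{Lu} studied the fluid limit of one such station, for bounded, differentiable and increasing weights with $w(0)=0$. Those weights all satisfy
\begin{align}
\label{eqn:div}
\int_0^1\frac{dx}{w(x)}=\infty .
\end{align}
The workload of a single station does not depend on $w$, and neither does its stability. The weight does decide when jobs leave. We therefore ask what it costs when the output of one station is the input of another.

Jobs arrive from outside in Poisson streams and move among finitely many classes according to a transient Markov chain; a fixed finite route is a special case. Each class has a station and a law of positive service amounts with finite mean. Arrivals, routing and service amounts are independent, and a remaining amount always refers to the current visit. The load $\rho_j$ is the mean work for station $j$ brought into the network per unit time. A \emph{Jackson network} has one class per station. It is described by external rates $\al_j$, a routing matrix $P$ and service laws with means $c_j$. Then $\rho_j=\lambda_jc_j$, where $\lambda_j=\al_j+\sum_iP_{ij}\lambda_i$, and we assume that all $\lambda_j>0$.

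Let $Z_j(t)$ and $W_j(t)$ be the number of jobs and the workload at station $j$, and put $X_j=Z_j+W_j$ and $|X|=\sum_jX_j$. The network starts empty. It is \emph{stable} if the time between successive emptyings has finite mean, and \emph{transient} if $|X(t)|\to\infty$ almost surely. From the states with $|X|\le n$, the network empties within a fixed time with probability bounded away from zero. Hence it is transient as soon as it has a positive probability of never emptying again.

Two sufficient conditions for stability are classical. If $w$ is constant and $\max_j\rho_j<1$, there is a product-form stationary law, which charges the empty state, whatever the service laws \cite{Kelly,Zachary}. If $\sum_j\rho_j<1$, the network is stable for every $w$, since the work left on the routes of all jobs present is dominated by the workload of an M/G/1 queue with load $\sum_j\rho_j$.

We show that the first condition does not survive weighting, even when all jobs at a station are statistically identical. In sec.~\ref{sec:heuristic} we describe the two mechanisms responsible and state the results. In sec.~\ref{sec:jackson} we treat Jackson networks under \eqref{eqn:div}, and in sec.~\ref{sec:general} we treat the other nonconstant weights, using fixed routes and deterministic service amounts.

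Instability below capacity goes back to Lu and Kumar \cite{LK} and Rybko and Stolyar \cite{RS}, and we follow their plan of exhibiting a cycle that grows. Bramson \cite{Bramson94} obtained it for FIFO at arbitrarily small loads, and Dai and Weiss \cite{DW} for priority rules with equal mean service amounts at each station. For size-based rules there are unstable bandwidth-sharing networks \cite{VBN}, and unstable multiclass networks under shortest and longest remaining time first \cite{KC,Kruk}. These are specially built examples in which several classes compete for a server. In contrast, subcritical Jackson networks are stable under FIFO \cite{MD,Dai}, as are FIFO networks with one mean service amount per station \cite{Bramson96}. Theorem~\ref{thm:jackson} gives instability with one class per station and for \emph{every} routing matrix with zero diagonal and a cycle. Theorem~\ref{thm:general} gives it with identical jobs and weights arbitrarily close to a constant. We know of no earlier result of either kind for these policies. The stability criterion in sec.~\ref{sec:jackson} is Dai's \cite{Dai}, and the clock in sec.~\ref{sec:general} is the time change used for one generalized processor-sharing queue by Grishechkin \cite{Gri}. We use the model of \cite{Lu}, but not its limit theorem.

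\section{A Heuristic Derivation of the Stability Conditions}
\label{sec:heuristic}

Under \eqref{eqn:div}, a station keeps all its jobs until its workload vanishes (Lemma~\ref{lem:release}). Consider a ring fed at rate $\al$ at station $0$. A large batch of $N$ jobs occupies station $j$ for about $c_jN/(1-\al c_j)$ time units. New arrivals catch up with it meanwhile, so it leaves with about $N/(1-\al c_j)$ jobs. If a fraction $p$ of the jobs starts another lap, the batch should grow when $p>\prod_j(1-\al c_j)$.

When \eqref{eqn:div} fails, jobs leave one by one and a batch can disperse. Let $N$ jobs of size $v$ enter an empty station in quick succession, with a time gap $g$ between the $n$-th and the next. The $n$-th job gets a head start of about $g/n$ in service. The difference of two nearby remaining amounts changes in proportion to their weight, so this head start is $\theta g/n$ when the job leaves, where $\theta=w(0)/w(v)$. The next job is then served at rate about $1/(N-n)$. The gap is thus multiplied by
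\begin{align*}
\theta\,\frac{N-n}{n},
\end{align*}
which compresses the rear of the batch and stretches its front. Now let every job make the same large number of laps. A job joins the batch at the rear and drifts to the front as older jobs leave. Since $\int_0^1\log\frac{1-x}{x}\,dx=0$, only the factors $\theta$ survive over its lifetime. Any $\theta<1$ should then hold the batch together, so that the $K$ stations work one at a time.

These considerations are not used in the proofs. The results are as follows.

\begin{thm}
\label{thm:jackson}
Assume \eqref{eqn:div}. Fix the external rates and the routing matrix of a Jackson network, with $P_{jj}=0$ for all $j$.
\begin{itemize}
\item[(a)] If the graph $\{(i,j):P_{ij}>0\}$ has no directed cycle, the network is stable whenever all $\rho_j<1$.
\item[(b)] Otherwise there is $\eps>0$, depending only on the external rates and $P$, such that the network is transient for all nonatomic service laws with $1-\eps<\rho_j<1$ for every $j$.
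\end{itemize}
\end{thm}

\begin{thm}
\label{thm:ring}
Assume \eqref{eqn:div}. Consider the Jackson network in which jobs arrive at station $0$, visit $0,\dots,K-1$ in turn, and then return to station $0$ with probability $p\in(0,1)$ or leave. Let the service laws be arbitrary, with all $\rho_j<1$. The network is stable if
\begin{align}
\label{eqn:ring}
\prod_{j=0}^{K-1}\bigl(1-(1-p)\rho_j\bigr)>p,
\end{align}
and transient if the reverse strict inequality holds.
\end{thm}

For instance, two equally loaded exponential stations with $p=1/2$ lose stability at load $2-\sqrt2\approx0.586$.

\begin{thm}
\label{thm:general}
Let $K\ge2$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eqn:div} fails and $w(v)>w(0)$. Consider the ring in which every job makes $m$ laps through $0,\dots,K-1$ and every service amount equals $v$. For each $r>1/K$ there are $m$ and an arrival rate for which the common load is at most $r$ and the network is transient.
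\item[(b)] Let $w$ be any nonconstant weight, and let $r_0,\dots,r_{K-1}\in(0,1)$ satisfy $\sum_jr_j>1$. Then there is a transient network, in general multiclass, with $\rho_j\le r_j$ for all $j$.
\end{itemize}
\end{thm}

Both thresholds are sharp, since $\sum_j\rho_j<1$ implies stability. Part (a) applies, for example, to two stations with $w(x)=1+x/1000$, unit jobs and $r=0.51$.

\section{The Stability and Instability of Jackson Networks}
\label{sec:jackson}

We assume \eqref{eqn:div} throughout this section. It enters only through the following lemma, whose conclusion is familiar for longest remaining time first.

\begin{lemma}
\label{lem:release}
Jobs leave a station only when its workload reaches zero, and then they all leave. We call this a release.
\end{lemma}
\begin{proof}
The ratio $\dot R_n/w(R_n)$ is the same for all jobs at the station. Hence $\int_{R_n}^{R_k}dx/w(x)$ is constant while jobs $n$ and $k$ are both present. By \eqref{eqn:div}, $R_n\to0$ forces $R_k\to0$.
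\end{proof}

From a given starting time, let $E_j(t)$ count the external arrivals to station $j$, let $V_j(x)$ be the total service amount of the next $\lfloor x\rfloor$ jobs to enter it, and let $\Phi_{ij}(x)$ count the jobs sent to $j$ among the next $\lfloor x\rfloor$ to leave $i$. Call the ensuing trajectory \emph{$\eps$-accurate at scale $N$} if these primitives are within $\eps N$ of $\al_jt$, $c_jx$ and $P_{ij}x$ on $[0,N/\eps]$. Let $I_j$, $D_j$ and $B_j$ be the cumulative entrances, departures and busy time. We have $I_j=E_j+\sum_i\Phi_{ij}(D_i)$ and $D_j\le Z_j(0)+I_j$. Since $P$ has spectral radius less than one, these counts are $O(N)$ at times $O(N)$ if $|X(0)|=O(N)$ and $\eps$ is small.

Take trajectories that are $\eps_r$-accurate at scales $N_r\to\infty$, with $\eps_r\to0$ and initial states of size $O(N_r)$. Their mean service amounts may vary with $r$ and converge to positive limits $c_j$. Divide time, work and counts by $N_r$. By Helly's theorem a subsequence converges pointwise. We call the result a \emph{fluid limit} and keep the same letters for it. It may have jumps, and it satisfies
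\begin{align}
\label{eqn:fluid}
\begin{split}
I_j(t)&=\al_jt+\sum_iP_{ij}D_i(t),\qquad Z_j(t)=Z_j(0)+I_j(t)-D_j(t),\\
W_j(t)&=W_j(0)+c_jI_j(t)-B_j(t).
\end{split}
\end{align}
It also has the following property.
\begin{itemize}
\item[(F)] If $X_j(t+)>0$, then $B_j$ has slope one and $D_j$ is constant on some interval $(t,t+h)$.
\end{itemize}
Indeed, for small $h$ and any $t'\in(t,t+h)$, the increment of $D_j+B_j$ over $(t',t+h]$ is less than $X_j(t')$. The same then holds before the limit, so the station neither idles nor releases there.

\begin{lemma}
\label{lem:criteria}
\begin{itemize}
\item[(i)] If there is $T$ such that every fluid limit with $|X(0)|=1$ has $X(T)=0$, the network is stable.
\item[(ii)] Let $\calx$ be a set of states and $L$ a function on it, with $L/|X|$ bounded above and away from zero. Suppose that states of $\calx$ with arbitrarily large $L$ are reached with positive probability. Suppose also that there are $\eps,T>0$ for which the following holds almost surely. Whenever the state is in $\calx$ with $L=N\ge1/\eps$, and the ensuing trajectory is $\eps$-accurate at scale $N$, it reaches a state of $\calx$ with $L\ge(1+\eps)N$ within time $TN$ and without emptying. Then the network is transient.
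\end{itemize}
\end{lemma}
\begin{proof}
(i) By the strong law, $|X(T|x|)|/|x|\to0$ in probability as the size $|x|$ of the initial state tends to infinity. These variables are uniformly integrable. To see this, bound $|X(t)|-|x|$ by the number of future visits plus the future work of the initial jobs and of those arriving by time $t$. This is a sum over jobs of independent variables with finitely many integrable laws. Hence ${\mathbb E}_x|X(T|x|)|\le|x|/2$ for $|x|>n_0$, and the mean time to reach $\{|X|\le n_0\}$ is at most $2T|x|$. From that set the network empties within a fixed time with probability bounded below, and its mean size after that time is bounded. Stability follows.

(ii) Start on reaching a state of $\calx$ with $L=N_0$. For any $\eta>0$, with probability tending to one as $N_0\to\infty$, each primitive is within $\eta(N_0+x)$ of its linear part at every argument $x$. Suppose that on this event the hypothesis has been applied $k$ times, producing values $N_0,\dots,N_k$. They grow geometrically, so the elapsed time and all counts are at most $CN_k$, with $C$ independent of $k$ and of small $\eta$. If $\eta$ is small enough, the ensuing trajectory is therefore $\eps$-accurate at scale $N_k$. By induction the network never empties.
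\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jackson}]
(a) Number the stations so that jobs move to higher labels, and consider a fluid limit with $|X(0)|=1$. Suppose that $X_i=0$ for all $i<j$ after a bounded time. Then $I_j$ is affine with slope $\lambda_j$ from that time on. By (F), $W_j'=\rho_j-1<0$ almost everywhere on $\{X_j>0\}$. So after a further bounded time $W_j=0$, and $X_j=0$ almost everywhere. Since $D_j$ is monotone and $I_j$ is continuous, $X_j=0$ at all later times. Induction on $j$ and Lemma~\ref{lem:criteria}(i) give stability.

(b) First let the graph be strongly connected. Each release time is an external arrival time plus a finite sum of distinct service amounts, and different releases have different sums. As the laws are nonatomic, almost surely no two stations release simultaneously.

Let $h_j>1$ be the mean number of visits of a job that starts at station $j$, so that $h_j=1+\sum_iP_{ji}h_i$ and $\sum_j\al_jh_j=\sum_j\lambda_j$. Put
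\begin{align*}
L=\sum_j\bigl(W_j/c_j+(h_j-1)Z_j\bigr),\qquad T=1+\frac1{\lambda_0-\al_0}.
\end{align*}
On a trajectory that is $\eps$-accurate at scale $N=L(0)$, we have
\begin{align}
\label{eqn:L}
L(t)=N+\sum_j\bigl(\lambda_jt-B_j(t)/c_j\bigr)+O(\eps N),\qquad t\le TN .
\end{align}
If all $\rho_j\in(1-\eps,1)$ and $\eps$ is small, the network therefore does not empty by time $TN$. We claim that, for some such $\eps$, every such trajectory with $N\ge1/\eps$ and without simultaneous releases has $L(TN)\ge(1+\eps)N$. Lemma~\ref{lem:criteria}(ii), with $\calx$ the set of nonempty states, then gives transience.

If the claim fails, there is a fluid limit with $c_j=1/\lambda_j$, $L(0)=1$ and $L(T)\le1$. By \eqref{eqn:L}, it has $B_j(t)=t$ and $L(t)=1$ on $[0,T]$. For $0<t<T$ let $S(t)=\{j:X_j(t+)=0\}$. This is a proper subset of the stations, since $L=1$.

\emph{The set $S=S(t)$ is empty.} Let $\iota_j=I_j(t+h)-I_j(t+)$ for a small $h>0$. By (F), stations outside $S$ emit nothing in this interval. For $j\in S$, the departures are at most $\iota_j$, and $W_j\ge0$ gives $x_j:=\iota_j-\lambda_jh\ge0$. Subtracting the equations for $\lambda$ from \eqref{eqn:fluid} gives
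\begin{align*}
x_j\le\sum_{i\in S}P_{ij}x_i-h\sum_{i\notin S}P_{ij}\lambda_i,\qquad j\in S .
\end{align*}
Summing over $j\in S$ shows that $P_{ij}=0$ for all $i\notin S$ and $j\in S$. Strong connectivity forces $S=\emptyset$.

\emph{No $D_i$ jumps in $(0,T)$.} Suppose that the set $J$ of stations whose $D_i$ jumps at $t$ is nonempty. Before the limit, each station of $J$ releases during the scaled interval $(t-h,t+h]$. Let $j$ be the one whose first release in this interval comes last. It is empty just after that release, because $P_{jj}=0$ and releases are not simultaneous. From then until $t+h$, a station $i\in J$ can release only jobs that it served entirely within the interval, and their scaled number is at most $2h/c_i+o(1)$. Passing to the limit,
\begin{align*}
\min_jX_j(t+h)\le C\Bigl(h+\sum_{i\notin J}\bigl(D_i(t+h)-D_i(t-h)\bigr)\Bigr).
\end{align*}
Letting $h\to0$ gives $S(t)\ne\emptyset$, which we have excluded.

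Thus each $D_i$ is continuous on $(0,T)$ and, by (F), constant to the right of every point. So it is constant. Then $W_0/c_0$, which lies in $[0,1]$, has slope $\al_0-\lambda_0$ on $(0,T)$. This contradicts the choice of $T$ and proves the claim.

For a general graph, choose a strongly connected component with at least two stations and with no cycle upstream of it. The upstream network is stable by (a), so its flows into the component obey the strong law, with rates determined by the external rates and $P$. With positive probability, arbitrarily many jobs arrive during the first service, follow one path into the component, and leave the upstream network empty. From that moment the argument above applies to the component, with these flows included in $E_j$, since it used only the strong law for $E_j$. So with positive probability the component never empties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
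Let $\al$ be the arrival rate, so that $(1-p)\rho_j=\al c_j<1$.

Assume \eqref{eqn:ring}. Choose $\al'>\al$ with all $\al'c_j<1$ and $\prod_j(1-\al'c_j)=p$. Put $h_0=1$ and $h_{j+1}=h_j(1-\al'c_j)$, so that $h_K=p$. In a fluid limit, \eqref{eqn:fluid} gives
\begin{align*}
L(t):=\sum_j\bigl(\al'h_jW_j(t)+h_{j+1}Z_j(t)\bigr)=L(0)+\al t-\al'\sum_jh_jB_j(t).
\end{align*}
Let $t$ be a point of differentiability of all the limit functions with $L(t)>0$, and let $j$ be the first station with $X_j(t)>0$. Then $B_j'=1$ by (F). For $i<j$ the nonnegative functions $Z_i$ and $W_i$ vanish at $t$, and so do their derivatives. Hence $D_i'=I_i'\ge\al$ and $B_i'\ge\al c_i$. It follows that
\begin{align*}
L'\le\al-\al\sum_{i<j}(h_i-h_{i+1})-\al'h_j=-(\al'-\al)h_j\le-(\al'-\al)p .
\end{align*}
Since $L$ is Lipschitz, it vanishes after a bounded time, and Lemma~\ref{lem:criteria}(i) applies.

Assume the reverse inequality. Let $\calx$ consist of the states in which station $0$ is about to release $N$ jobs and the other stations are empty, and let $L=N$. The first release can be arbitrarily large. Follow an $\eps$-accurate trajectory from such a state for a time of order $N$.

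Call a flow \emph{regular} if it carries $\al\ell+O(\eps N)$ jobs in each interval of length $\ell$. If an empty station $j$ is fed by a regular flow, a busy stretch of length $\ell$ from an empty state requires $\ell\le\al c_j\ell+O(\eps N)$. So the station holds $O(\eps N)$ jobs and work, and its output is regular.

Nothing is fed back until the batch leaves station $K-1$. Suppose that the batch enters the empty station $j\ge1$ with $N_j$ jobs, where $N_1=N$. Each earlier station was empty when the batch left it, so by induction its output since then is regular. Station $j$ therefore releases after a time $c_jN_j/(1-\al c_j)+O(\eps N)$, with $N_{j+1}=N_j/(1-\al c_j)+O(\eps N)$ jobs. At the end of the lap, $pN_K+O(\eps N)$ jobs join station $0$, which then emits nothing for a time of order $N$. The other stations hold $O(\eps N)$ jobs and work, so they drain in time $O(\eps N)$. At the next release of station $0$ the state is in $\calx$ again, with
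\begin{align*}
\frac{pN}{\prod_j(1-\al c_j)}+O(\eps N)\ge(1+\eps)N
\end{align*}
jobs if $\eps$ is small. Lemma~\ref{lem:criteria}(ii) completes the proof.
\end{proof}

\section{Instability for General Weights}
\label{sec:general}

Suppose that $\phi(x)=\int_0^xdy/w(y)$ is finite. Give each station a \emph{clock} that runs at speed $1/\sum_kw(R_k)$ while the station is busy. Each $\phi(R_n)$ decreases at unit rate in clock time. So the service received by a job of given size is a function of its \emph{age}, the advance of the clock since it entered.

This leads to the following slightly more general model. Station $j$ has a \emph{profile}, a continuous increasing bijection $A_j:[0,1]\to[0,c_j]$. A job of age $s$ has received $A_j(s)$ and leaves at age one, and the clock runs so that a busy station works at unit rate. Fix reference profiles $A_j^0$ with $\sum_jc_j=K$ and Lipschitz constant $\Lambda$. Assume that, for some $\theta\in(0,1)$, $s_*\in(0,1/2)$ and $a_j>0$,
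\begin{align}
\label{eqn:slopes}
(A_j^0)'\ge a_j\ \text{ on }[0,s_*],\qquad (A_j^0)'\le\theta a_j\ \text{ on }[1-s_*,1].
\end{align}

\begin{lemma}
\label{lem:profile}
Let $\eps>0$ be small enough, then let $G$ be a large enough multiple of $K$, and then let $\delta>0$ be small enough. If $\sup|A_j-A_j^0|\le\delta/2$ for all $j$, the ring with $G/K+2$ laps per job and Poisson arrivals of rate $\al=(1+\eps)/G$ at station $0$ is transient.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The loads in the lemma are $(1+\eps)(1+2K/G)c_j/K$, which can be made arbitrarily close to $c_j/K$.

(a) Rescale the clock by $\phi(v)$. The profile $v-\phi^{-1}((1-s)\phi(v))$ is continuously differentiable, with slope $\phi(v)w(v)$ at $0$ and $\phi(v)w(0)$ at $1$. Take $v$ as the unit of time and work, and apply the lemma with $A_j=A_j^0$.

(b) Under \eqref{eqn:div}, use Theorem~\ref{thm:ring} with $\rho_j=r_j$ and $p$ close to one. Otherwise $\phi$ is finite and not linear, so there are sizes $x,y$ with $x/\phi(x)>y/\phi(y)$. Choose positive integers $n_j$ with $n_j/\sum_in_i<r_j$. On each lap let a job make $Mn_j$ consecutive visits of size $x$ to station $j$, followed by $Mn_j$ of size $y$. Regard them as one visit, and rescale clocks, time and work so that $c_j=Kn_j/\sum_in_i$. As $M\to\infty$, the profile converges uniformly to one with two linear pieces, whose slopes are proportional to $x/\phi(x)$ and $y/\phi(y)$. This limit satisfies \eqref{eqn:slopes}, and the lemma applies for large $M$.
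\end{proof}

The rest of the section proves Lemma~\ref{lem:profile}. Constants $C$ and $O(\cdot)$ depend only on $K$ and the reference profiles. We choose
\begin{align*}
\gamma,\qquad \eps\le\gamma^2,\qquad \sigma\ \text{ (and }\beta=\sigma^2),\qquad 1/G,\qquad\delta,\qquad 1/n
\end{align*}
in this order, each small in terms of the earlier ones. While a clock advances by $s\le1$, a job is served at that station on at most two visits. Hence it receives there at most
\begin{align}
\label{eqn:work}
2\min(c_j,\ \Lambda s+\delta).
\end{align}

\emph{Positions and probes.} Unroll the ring, so that \emph{position} $k\in{\mathbb Z}$ is station $k\bmod K$, and extend $c_k$ and $a_k$ periodically. We assign each arriving job a starting position divisible by $K$. Its $G+2K$ visits then occupy consecutive positions. A \emph{probe} is an imaginary job that receives no service and circulates forever. It leaves a station as soon as its age is one or the station is empty. For jobs and probes alike, the exit time from a station is the same nondecreasing function of the entrance time. So their order, in the weak sense, is preserved from one position to the next.

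\emph{The initial event.} For $-G<q<0$, let the \emph{cohort} $\calc_q$ consist of $\lfloor c_qn/G\rfloor$ jobs with starting position $K\lfloor q/K\rfloor$. With positive probability the following happens, for a suitable time origin. These are the only jobs to arrive up to time $1$, they are all at position $-1$ at time $-\gamma\beta n$, and they enter position $0$ during $[0,1]$ in order of $q$. Indeed, if a fixed number of jobs enter an otherwise unused station within time $\eta$, their ages differ by at most $A_j^{-1}(\eta)$, so they leave within a time that tends to zero with $\eta$. It therefore suffices that the jobs with each starting position arrive in a very short burst, just after the earlier ones have come back to station $0$. We also require that the number $E(t)$ of arrivals in $(0,t]$ satisfy
\begin{align}
\label{eqn:poisson}
|E(t)-\al t|\le G^{-4}(n+t),\qquad t\ge0 .
\end{align}
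For large $n$ the whole event has positive probability. From now on we work on this event, and the argument is deterministic.

\emph{The bookkeeping.} Let $t_k^q$ be the time at which probe $q$ enters position $k$. Probe $-G$ enters position $0$ at time $0$. For $-G<q<0$, probe $q$ enters it with the last job of $\calc_q$. Put $T_k=t_k^{k-G}$ for $k\ge0$, and define $T_k$ for $k<0$ by $T_{k+1}-T_k=c_kn/(1+\eps)$. Put
\begin{align*}
N_k=\al(T_k-T_{k-G}),\qquad T_k^-=T_k-\gamma\beta N_k ,
\end{align*}
so that $N_k=n$ for $k\le0$. Let $\tau_q=T_{q+1}$ for $q<0$ and $\tau_q=T_{q+1}-\sigma N_q$ for $q\ge0$. For $q\ge0$, probe $q$ starts at time $\tau_q$ from position $K\lfloor q/K\rfloor$. The arrivals in $(\tau_{q-1},\tau_q]$ start from the same position and form the cohort $\calc_q$. When $q$ is a positive multiple of $K$, we make three changes:
\begin{itemize}
\item arrivals in $(\tau_{q-1},T_q^-]$ start from position $q-K$ instead;
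\item arrivals in $(T_q^-,t_q^{q-2})$ belong to no cohort;
\item arrivals in $[t_q^{q-2},t_q^{q-1}]$ belong to $\calc_{q-1}$ instead.
\end{itemize}
The induction below shows that these times occur in the order written. A job of $\calc_q$ starts from a position in $[q-K,q+1]$, so its last position lies in $[q+G,q+G+2K]$.

\emph{The bounds on the gaps.} Let $d_r$ be the least sum of $r$ consecutive $c_k$, so that $\max(r-K,r/C)\le d_r\le r$. Put $\vartheta=(1+\theta)/2$ and
\begin{align*}
b_1=7K\beta,\qquad b_{i+1}=\vartheta\,\frac{i+\gamma G}{d_{G-1-i}}\,b_i,\quad 1\le i\le G-2 .
\end{align*}
The sequence $\log b_i$ is convex, $b_2\le2\gamma b_1$, and for small $\gamma$
\begin{align*}
\lim_{G\to\infty}\frac1G\log\frac{b_{G-1}}{b_2}=\log\vartheta+\int_0^1\log\frac{x+\gamma}{1-x}\,dx<\frac12\log\vartheta .
\end{align*}
Hence $b_i\le C\gamma\beta\vartheta^{i/2}$ for $2\le i\le G-1$. Since $G/d_{G-1-i}\le C(i+2)$, this gives
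\begin{align}
\label{eqn:b}
\sum_{i\ge2}b_i\le C\gamma\beta,\qquad \sum_{i=1}^{G-2}\frac{G}{d_{G-1-i}}\sum_{l\ge i}b_l\le C\beta .
\end{align}

Call $\calc_{k-G+1}\cup\dots\cup\calc_{k-1}$ the \emph{core} at step $k$. We prove the following statements for all $k\ge0$.
\begin{itemize}
\item[(I)] For $1\le i\le G-1$, we have $0\le t_k^{k-i}-t_k^{k-i-1}\le b_iN_k$, and all jobs of $\calc_{k-i}$ enter position $k$ during $[t_k^{k-i-1},t_k^{k-i}]$.
\item[(II)] From time $T_k^-$ on, no job of the core is at a position below $k-1$.
\item[(III)] $|T_{q+1}-T_q-c_qN_q|\le\sigma N_q$ for $0\le q<k$.
\end{itemize}

\begin{lemma}
\label{lem:growth}
If (III) holds at step $k$, then $|\log(N_{q+1}/N_q)|\le\gamma c_q/G$ for all $q<k$. Moreover $N_k\ge n$ and $T_k\le CGN_k/\eps$.
\end{lemma}

\begin{lemma}
\label{lem:step}
If (I)--(III) hold at steps $0,\dots,k$, they hold at step $k+1$.
\end{lemma}

The statements hold at step $0$ by construction. Given the two lemmas, $T_k\to\infty$ and the network is nonempty on every $[T_k,T_{k+1}]$. This proves Lemma~\ref{lem:profile}.

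\begin{proof}[Proof of Lemma \ref{lem:growth}]
Write $T_{i+1}-T_i=c_iN_i(1+e_i)$. Then $1+e_i=1/(1+\eps)$ for $i<0$, $|e_i|\le\eps/4$ for $0\le i<k$, and
\begin{align}
\label{eqn:renewal}
N_q=\frac{1+\eps}{G}\sum_{i=q-G}^{q-1}c_i(1+e_i)N_i .
\end{align}
The first assertion is trivial for $q<0$. Suppose it holds below $q$. Then $|\log(N_i/N_{q-G})|\le\gamma x_i$ in \eqref{eqn:renewal}, where $x_i=G^{-1}\sum_{l=q-G}^{i-1}c_l$. As $G^{-1}\sum_ic_ix_i\le1/2$ and $\eps\le\gamma^2$, we get $|N_q/N_{q-G}-1|\le\gamma/2+O(\gamma^2)$. Therefore
\begin{align*}
|N_{q+1}-N_q|=\al c_q\bigl|(1+e_q)N_q-(1+e_{q-G})N_{q-G}\bigr|\le\Bigl(\frac\gamma2+O(\gamma^2)\Bigr)\frac{c_q}{G}N_q,
\end{align*}
which proves it for $q$.

The coefficients in \eqref{eqn:renewal} sum to at least $1$, and to at least $1+\eps/2$ when $q\ge G$. So $\underline N_q=\min_{q-G<i\le q}N_i$ is nondecreasing, and $\underline N_{q+G}\ge(1+\eps/2)\underline N_q$ for $G\le q\le k-G$. Since $N_q\le2\underline N_q$, the other assertions follow.
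\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $N=N_k$, $c=c_k$, $a=a_k$, $u_i=t_k^{k-i}$ and $u_i'=t_{k+1}^{k-i}$. Thus $u_G=T_k$ and $u'_{G-1}=T_{k+1}$. ``The station'' means the station of position $k$.

\emph{Step 1: counting jobs.} By \eqref{eqn:poisson} and Lemma~\ref{lem:growth}, the number of arrivals in any subinterval of $(0,T_k+2KN]$ is $\al$ times its length, up to an error $N/G^2$. The initial cohorts obey the same estimate for their intervals $(\tau_{q-1},\tau_q]$. Hence
\begin{align}
\label{eqn:cohort}
|\calc_q|=(1+O(\gamma))\,c_qN/G,\qquad k-G<q<k .
\end{align}
By (I) and \eqref{eqn:b}, each interval $(T_q^-,t_q^{q-2})$ with $k-2G\le q\le k$ has length $O(\gamma\beta N)$. Also $\tau_{k-1}-\tau_{k-G}=T_k-T_{k-G}+O(N)$. So the core has $N+O(N/G+\gamma\beta N)$ jobs, which is within $\beta N$ of $N$.

Call a job a \emph{stray} if it is outside the core and is in the network at some time in $[T_k^-,T_k+2KN]$. All times considered below lie in this interval. Let $q\le k-G-2K-2$. A job of $\calc_q$, or one that arrived in $(T_q^-,t_q^{q-2})$, is ahead of probe $q$. It has left the network when that probe enters position $q+G+2K+1$, hence by time $T_{q+G+2K+1}\le T_{k-1}<T_k^-$. The strays therefore come from $O(1)$ cohorts preceding the core, from $O(G)$ of the short intervals above, and from arrivals after $\tau_{k-1}$. Their number is $O(N/G+\gamma\beta N)\le\beta N$.

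Let $\calp$ be the core without its oldest cohort $\calc_{k-G+1}$. Then $|\calp|=(1+O(\beta))N$, and there are at most $2\beta N$ other jobs.

\emph{Step 2: entering the station.} For $1\le i\le G-2$, let $s_i$ be the advance of the clock during $[u_{i+1},u_i]$. The cohorts $\calc_{k-l}$ with $i<l<G$ enter during $[T_k,u_{i+1}]$. By \eqref{eqn:cohort} they contain $n_i\ge(1-C\gamma)d_{G-1-i}N/G$ jobs. The work done by the station during $[T_k,u_i]$ is at most $N\sum_{l\ge i}b_l\le C\beta n_i$, by \eqref{eqn:b}. So all but $C\beta n_i$ of these jobs are still there at time $u_i$, with age below $s_*$. By \eqref{eqn:slopes}, each of them receives at least $as_i-\delta$ during $[u_{i+1},u_i]$, an interval of length at most $b_iN$. Consequently
\begin{align}
\label{eqn:s}
as_i\le(1+C\gamma)\frac{Gb_i}{d_{G-1-i}}+\delta,\qquad\sum_is_i\le C\beta .
\end{align}

In particular, the station is busy from $u_{G-1}$ until $T_{k+1}$, and it holds all of $\calp$ during $[u_1,T_{k+1})$. At time $T_{k+1}$ its clock has advanced by one since $u_{G-1}$, and the jobs of $\calp$ have ages in $[1-C\beta,1]$. By (II) they have had no other visit to the station in this period. Adding up the work done, with \eqref{eqn:work} for the other jobs, gives
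\begin{align*}
T_{k+1}-T_k=cN+O(\beta N).
\end{align*}
Since $\beta=\sigma^2$, this is (III) at step $k+1$. By Lemma~\ref{lem:growth}, $N_{k+1}=(1+O(1/G))N$.

\emph{Step 3: leaving the station.} The station is busy during $[T_{k+1},u_1')$, and its clock advances by at most $s_i$ during $[u'_{i+1},u'_i]$. By \eqref{eqn:work} and \eqref{eqn:s}, $u_1'-T_{k+1}\le C\beta N$. In so short a time at most $C\beta N$ jobs of $\calp$ can complete position $k+1$, so at most that many can come back to the station.

Two kinds of jobs are thus served during $[u'_{i+1},u'_i]$. The jobs of $\calc_{k-i},\dots,\calc_{k-1}$ that are still at position $k$ number at most $(1+C\gamma)(i+K)N/G$. Their ages exceed $1-s_*$, so each receives at most $\theta as_i+\delta$. There are at most $C\beta N$ others, to which \eqref{eqn:work} applies. By \eqref{eqn:s},
\begin{align*}
u_i'-u'_{i+1}\le\frac{(1+C\gamma)\theta i+C\beta G}{d_{G-1-i}}\,b_iN+C\delta N\le b_{i+1}N_{k+1},\qquad1\le i\le G-2 .
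\end{align*}
The last inequality holds because $\theta<\vartheta$, $\beta$ is small in terms of $\gamma$, and $\delta$ is chosen after $G$. As order is preserved, this proves (I) at step $k+1$ for all indices except $1$.

By \eqref{eqn:b} we now have the better bound $u_1'-T_{k+1}\le C\gamma\beta N$. So at time $u_1'$ all of $\calp$ has entered position $k+1$, and at most $C\gamma\beta N\le\beta N$ of its jobs have reached age $1/2$ there. None of the others can finish until that clock advances by a further $1/2$. Such an advance gives at least $1/C$ of service to each of them, and there are at least $N/2$ of them. Hence
\begin{align}
\label{eqn:return}
\text{at most $\beta N$ jobs of $\calp$ leave position $k+1$ before $u_1'+N/C$.}
\end{align}

\emph{Step 4: the new probe.} During $[u_1,T_{k+1})$ the other stations serve at most $2\beta N$ different jobs. By \eqref{eqn:work}, a probe passing once through any or all of them spends at most $4K\beta N$ of this period doing so. Probe $k$ starts at $\tau_k=T_{k+1}-\sigma N$, so it enters position $k$ after $u_1$ and before $T_{k+1}^-$. It therefore leaves no earlier than $u_1'$. By \eqref{eqn:return}, the station serves at most $3\beta N$ different jobs during $[u_1',u_1'+N/C]$. By \eqref{eqn:work} again, probe $k$ leaves within $6K\beta N\le b_1N_{k+1}$ of $u_1'$. This is the remaining gap bound in (I).

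\emph{Step 5: the new cohort.} It remains to show that the jobs of $\calc_k$ that arrived in $(\tau_{k-1},\tau_k]$ enter position $k$ between probes $k-1$ and $k$. This completes (I), since any jobs added to $\calc_k$ later enter position $k+1$ between these probes by definition. It also gives (II), since probe $k$ enters position $k$ before $T_{k+1}^-$.

Preservation of order settles all cases except that of an arrival in $(\tau_{k-1},T_k^-]$ when $k$ is a positive multiple of $K$. Such a job starts from position $k-K$ behind probe $k-1$. Start an extra probe from that position at time $T_k^-$. It suffices to show that this probe completes a lap before $\tau_k$.

Suppose that it is still in station $0$ at time $T_k$, with age $s$. By (II) only strays were served there during $[T_k^-,T_k]$. So $\gamma\beta N\le2\beta N(\Lambda s+\delta)$ by \eqref{eqn:work}, and $s\ge\gamma/(3\Lambda)$. While the probe remains in the station, jobs of the core then have age at most $1-\gamma/(3\Lambda)$. Each has received at most $c-4\sigma$, since $\sigma$ is small in terms of $\gamma$. In any case, therefore, the probe leaves station $0$ by time
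\begin{align*}
T_k+(1+\beta)(c-4\sigma)N+2c\beta N\le T_k+(c-3\sigma)N\le\tau_k-\sigma N .
\end{align*}
By Step 4, a probe leaving station $0$ at time $\tau_k-\sigma N$ is back within $4K\beta N<\sigma N$. The extra probe is back no later, so it enters position $k$ before $\tau_k$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Weighting by remaining service costs no capacity at a single station, but in a network it can reduce the capacity of $K$ servers to nearly that of one. For the weights of \cite{Lu}, one directed cycle in a Jackson network without self-loops and with nonatomic service laws is enough to shrink the stability region. Theorems~\ref{thm:jackson} and~\ref{thm:ring} use only the release rule of Lemma~\ref{lem:release}, so they also hold for longest remaining time first. We have not treated equality in \eqref{eqn:ring}. When \eqref{eqn:div} fails, our examples use fixed routes and deterministic service amounts, and we do not know which of these weights can make a subcritical Jackson network unstable.

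\end{document}
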